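# THE PROBABILITY OF A SIMPLE SOLUTION TO THE DOUBLE EXPONENTIAL SIEVE PROBLEM

Claude

*Autonomous unpublished manuscript*

> The maximum likelihood estimator in the double exponential convolution sieve is given by a formula of Walter and Blum when it has an atom at every observation. The probability of this event is found up to a factor $e^{o(n)}$. The density $f$ is assumed positive and continuous with light, but not too light, tails, and the sieve parameter $\lambda=o(n)$ is fixed or tends to infinity. In the latter case the $n$th root of the probability is asymptotic to $2(\lambda/n)^2(\int f^{1/3})^3$. Given the event, the sample then follows the cube root of $f$, is locally equally spaced, and receives exponentially distributed weights. For $\log n\ll\lambda\le n^{1-\alpha}$, $\alpha>0$, the largest subsample to which the formula applies has size of order $(n\lambda^2)^{1/3}$.

*AMS subject classifications.* 62G07, 60F10.

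*Key words and phrases.* Sieves, maximum likelihood, Laplace mixture, number of atoms, large deviations, limit shape.

**1. Introduction.** The method of sieves (Grenander, 1981; Geman and Hwang, 1982) seldom produces an estimator that can be written down. An exception is the sieve

$$S_\lambda=\{K_\lambda*G:\ G\text{ a distribution}\},\qquad K_\lambda(x)=(\lambda/2)e^{-\lambda|x|}.\tag{1.1}$$

Walter and Blum (1984) showed that the maximum likelihood estimator (MLE) of $G$ is carried by the sample. They gave a formula for its weights and proved it correct when $\lambda$ is at least the reciprocal of the smallest spacing. For a random sample this requires $\lambda$ of order $n^2$ or more, whereas a window of width $1/\lambda$ holds many observations only if $\lambda=o(n)$.

Their condition is sufficient but not necessary. The formula is correct whenever its weights are positive, and this happens exactly when the MLE has $n$ atoms. We call such a sample *saturated*. How likely is saturation when $\lambda=o(n)$, and what does a saturated sample look like?

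Lindsay (1983) proved that a mixture MLE needs at most $n$ atoms. For normal kernels, Polyanskiy and Wu (2020) showed that subgaussian data typically give $O(\log n)$ atoms, and Polyanskiy and Sellke (2025) showed that every number up to $n$ can occur with positive probability. Xiong, Ju and Rao (2026) study the support for the kernel (1.1) and count the atoms numerically. We know of no asymptotic evaluation of the probability that Lindsay's bound is attained.

The closest results belong to geometric probability. Valtr (1995) and Bárány (1999) found the probability that $n$ uniform points in a planar convex set are in convex position. Its $n$th root is of order $n^{-2}$, and the conditioned sample has a limit shape. Ambrus and Bárány (2009) showed that the longest convex chain has order $n^{1/3}$, and Bates and Sen (2026) treat nonuniform densities. The form of our statements is borrowed from this work. Our constraint, however, involves five consecutive order statistics, and the proofs are different.

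Under condition (A) or (B) of Section 2, we obtain the probability of saturation up to a factor $e^{o(n)}$, together with the limit shape and the distribution of the weights. The idea is to use the weights as coordinates for the sample. For $\log n\ll\lambda\le n^{1-\alpha}$ we also find the size of the largest saturated subsample of an ordinary sample, to within a factor $e^{1/3}$. Values of $\lambda$ of order $n$ or larger are not treated.

**2. Saturated samples.** For an ordered sample $x_1<\cdots<x_n$ put

$$d_i=\lambda(x_{i+1}-x_i),\qquad t_i=\tanh(d_i/2),\qquad H_i=\frac1{t_{i-1}+t_i},\tag{2.1}$$

with $x_0=-\infty$ and $x_{n+1}=\infty$, so that $t_0=t_n=1$. Let $e_0=e_n=0$ and

$$e_i=\frac{H_i-H_{i+1}}{\sinh d_i},\qquad q_i=1+e_i-e_{i-1}.\tag{2.2}$$

The numbers $q_i/n$ are the weights of Walter and Blum in other variables. We write $\hat G$ for the MLE, $\hat h=K_\lambda*\hat G$ for the fitted density, and $\mu_n$ for the empirical distribution. The first lemma restates their result in the form we need.

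LEMMA 2.1. *The sample is saturated if and only if every $q_i>0$. In that case*

$$\hat G=\frac1n\sum q_i\delta_{x_i},\qquad \hat h(x_i)=\frac{\lambda H_i}n,\qquad \hat h=\frac1n\sum\psi_i,$$

*where $\psi_i$ is a probability density vanishing off $(x_{i-1},x_{i+1})$.*

PROOF. Let $\psi_i$ be the bounded continuous function that equals $\lambda H_i$ at $x_i$, vanishes off $(x_{i-1},x_{i+1})$, and satisfies $\psi''=\lambda^2\psi$ on the two intervals adjoining $x_i$. Its integral is $H_i(t_{i-1}+t_i)=1$. Put $h=n^{-1}\sum\psi_i$. Computing the jumps of $h'$, and using $\coth d=\tanh(d/2)+1/\sinh d$, we find $h-h''/\lambda^2=n^{-1}\sum q_i\delta_{x_i}$. Thus $h$ is the mixture with the possibly negative weights $q_i/n$.

Moreover $K_\lambda(\cdot-x_j)=\sum_iK_\lambda(x_i-x_j)\psi_i/(nh(x_i))$, and integration gives

$$\frac1n\sum_i\frac{K_\lambda(x_i-x_j)}{h(x_i)}=1,\qquad j=1,\dots,n.$$

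These are the likelihood equations for the weights. They have no other solution, since the matrix $[K_\lambda(x_i-x_j)]$ is invertible. The log likelihood is strictly concave in the weights, so its maximum is interior to the simplex exactly when this solution is positive. ∎

REMARK 2.1. The logarithm of any member of $S_\lambda$ is $\lambda$-Lipschitz. Hence a saturated sample satisfies

$$H_i\le e^{d_i}H_{i+1}.\tag{2.3}$$

Since $H_1,H_n<1$, it also satisfies $\hat h(x)<(\lambda/n)\min\{e^{\lambda(x-x_1)},e^{\lambda(x_n-x)}\}$. Integration gives $\lambda(x_n-x_1)>2\log(n/2)$. For a density of bounded support, saturation is therefore impossible unless $\lambda$ is at least of order $\log n$.

From now on the sample is iid with density $f$. We assume that $\lambda=\lambda_n=o(n)$ and that one of the following holds.

**(A)** $f$ is positive and continuous on the line, and for some $c,\beta>0$ we have $c|x|\le-\log f(x)\le|x|^\beta$ for all large $|x|$. The parameter $\lambda$ is either fixed or tends to infinity.

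**(B)** $f$ is positive, bounded and continuous on a bounded open interval and zero elsewhere, and $\lambda/\log n\to\infty$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In terms of $v_i=1/t_i$, formula (2.2) reads

$$e_i=\frac{v_i^2-1}{2v_i}(H_i-H_{i+1})=\frac{v_i(v_i^2-1)(v_{i-1}-v_{i+1})}{2(v_{i-1}+v_i)(v_i+v_{i+1})}.\tag{2.4}$$

We shall perturb a reference sample, whose quantities will carry bars.

LEMMA 2.2. *Suppose that $\bar v_i\le M$ and $|\bar v_{i+1}-\bar v_i|\le C_0$ for all $i$. Let $d_i=\bar d_i+\Delta_i$, where $|\Delta_i|\le\Delta\le M^{-2}$ and $\Delta_i=0$ unless $1\le i<n$. Then*

$$q_i=\bar q_i+\frac{\bar v_i^3}{16}(\Delta_{i+1}-\Delta_i-\Delta_{i-1}+\Delta_{i-2})+O(M^2\Delta),\tag{2.5}$$

*with a constant depending only on $C_0$.*

PROOF. Along the segment from $\bar d$ to $d$, each $t_i$ moves by at most $\Delta/2$, so each $v_i$ moves by at most $M^2\Delta\le1$. Neighboring $v_i$ therefore differ by at most $C_0+2$. Since $H_i=v_{i-1}v_i/(v_{i-1}+v_i)$, differentiation of (2.4) gives

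$$\partial e_i/\partial v_{i\pm1}=\mp v_i/8+O(1),\qquad \partial e_i/\partial v_i=O(1).$$

The derivative of $v_i$ with respect to $d_i$ is $(1-v_i^2)/2$. Hence $e_i-\bar e_i=\bar v_i^3(\Delta_{i+1}-\Delta_{i-1})/16+O(M^2\Delta)$, which is trivially true for $i=0,n$ as well. Now take differences and use $\bar v_{i-1}^3=\bar v_i^3+O(M^2)$. ∎

The reference samples are built from densities $h$ that we call *regular*.

- When $\lambda$ is fixed, this means that $h$ is smooth and positive, that $g=h-h''/\lambda^2>0$, and that $h$ is a multiple of $e^{-\lambda|x|/2}$ near each of $\pm\infty$.
- When $\lambda\to\infty$, it means that $h$ is supported on a compact subinterval of $\{f>0\}$, is smooth and positive there, and is constant near each endpoint. In this case we put $g=h$.

Let $Q$ be the quantile function of $h$, and put $\phi=h\circ Q$ and $\gamma=(g/h)\circ Q$. Note that $\inf\gamma>0$.

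LEMMA 2.3. *For regular $h$ and large $n$ there are samples $\bar x_1<\cdots<\bar x_n$ with the following properties.*

(a) *For all $i$, we have $\bar v_i\le Cn/\lambda$, $|\bar v_{i+1}-\bar v_i|\le C$, $\bar q_i\ge c$, and $|\bar x_i|\le C+C\log\{n/\min(i,n+1-i)\}$.*

(b) *Uniformly for $i/n$ in compact subsets of $(0,1)$,*

$$\bar x_i-Q(i/n)\to0,\qquad \bar v_i\sim2n\phi(i/n)/\lambda,\qquad \bar q_i-\gamma(i/n)\to0.$$

(c) *If $\lambda/\log n\to\infty$ and $\varepsilon>0$, the samples may be chosen so that, uniformly in all $i$, we have $\bar x_i-Q(i/n)\to0$, $\bar v_i\le2n\phi(i/n)/\lambda$ and $\bar q_i\ge1-\varepsilon$.*

PROOF. We first consider two kinds of sequence.

On a *ramp* $v_i=1+i/a$, with $a\ge1$, (2.4) gives $e_i=-F(a+i)$, where

$$F(s)=\frac{s(s^2-a^2)}{a^2(4s^2-1)}=\frac s{4a^2}-\frac{4a^2-1}{16a^2}\Big(\frac1{2s-1}+\frac1{2s+1}\Big).$$

This function is concave for $s\ge a$, and $F(a)=0$. Hence on a ramp

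$$q_i\ge1-F(a+1)=1-\frac{a+1}{a^2(2a+3)}>1-\frac1{2a^2}.\tag{2.6}$$

Suppose instead that $v_i=2N\phi(y_i)/\lambda$, where $N\sim n$ and the $y_i$ have step $1/N$. Then (2.4) gives $e_i=-N\lambda^{-2}E_N(y_i)$, with functions $E_N$ that converge to $\phi\phi'$ in $C^1$ on closed intervals where $\phi>0$. Since $(\phi\phi')'=(h''/h)\circ Q$, it follows that $q_i=\gamma(y_i)+o(1)$ there.

For fixed $\lambda$, take $\bar v_i$ of the second kind with $N=n+2$ and $y_i=(i+1)/N$. Because $\phi(y)=\lambda y/2$ near $0$, the sequence begins as a ramp with $a=1$. It ends symmetrically.

For $\lambda\to\infty$, take $N=n$ and $y_i=i/n$, but replace the terms with $i\le l$ by a ramp that reaches $2n\phi(0)/\lambda$ exactly at $i=l$. Given $a_0\ge1$, this can be done with $a\in[a_0,a_0+1]$ and $l=O(n/\lambda)$. Treat the other end likewise. At the junction, $0\le-\bar e_l\le F(a+l)$ and $\bar e_{l+1}=0$, so (2.6) holds for $i=l$ and $i=l+1$ too.

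Finally put $\bar x_{\lfloor n/2\rfloor}=Q(1/2)$. Off the ramps, $\bar x_{i+1}-\bar x_i\sim1/(n\phi(i/n))$, and $Q'=1/\phi$. On the left ramp, $\bar x_{i+1}-\bar x_i=\lambda^{-1}\log(1+2a/i)\le2a/(\lambda i)$, and similarly on the right. This gives the assertions about $\bar x_i$. For (c), take $a_0$ large. ∎

**3. The probability of saturation.** Let $P_n$ be the probability that the sample is saturated, and let $D$ denote Kullback–Leibler divergence. We identify densities with their distributions. Put

$$\|f\|_{1/3}=\Big(\int f^{1/3}\Big)^3,\qquad f_*=f^{1/3}\Big/\int f^{1/3}.$$

For a distribution $G$, let $h_G=K_\lambda*G$ if $\lambda$ is fixed, and $h_G=G$ if $\lambda\to\infty$. Define

$$I(G)=3D(h_G\|f_*)+D(h_G\|G).\tag{3.1}$$

THEOREM 3.1. *Assume $\lambda=o(n)$ and* (A) *or* (B). *Then $I$ has a unique minimizer $G_*$, with finite value $I_*$, and*

$$\lim_{n\to\infty}\frac{n^2}{2\lambda^2}P_n^{1/n}=\|f\|_{1/3}\,e^{-I_*}.\tag{3.2}$$

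*Let $h_*=h_{G_*}$, and let $g_*$ be the density of the absolutely continuous part of $G_*$. Conditionally on saturation, the following hold in probability.*

(i) *$\mu_n\to h_*$ and $\hat G\to G_*$ weakly.*

(ii) *For each $\varepsilon>0$, the proportion of $i$ with $|d_i/d_{i-1}-1|>\varepsilon$ tends to zero.*

(iii) *The empirical distribution of the pairs $(x_i,q_i)$ converges weakly to the law of $(X,\,Eg_*(X)/h_*(X))$, where $X$ has density $h_*$ and $E$ is an independent standard exponential variable.*

*If $\lambda\to\infty$, then $I_*=0$ and $h_*=g_*=f_*$.*

REMARK 3.1. For the uniform density on $(0,1)$ and $\log n\ll\lambda\ll n$, we get $P_n^{1/n}\sim2\lambda^2/n^2$. For the standard normal density and $1\ll\lambda\ll n$, we get $P_n^{1/n}\sim12\sqrt3\,\pi\lambda^2/n^2$, and a saturated sample looks normal with variance 3. The density $f_*$ is also the point density of an optimal quantizer (Panter and Dite, 1951).

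REMARK 3.2. In an ordinary sample the spacings are locally exponential and the empirical weights are equal. When $\lambda\to\infty$, conditioning on saturation exchanges these roles. The spacings become locally equal, and the weights acquire the limiting distribution of the Bayesian bootstrap weights of Rubin (1981). In particular they are not close to $1/n$ in ratio, as they are in the range considered by Walter and Blum once $\lambda$ is large.

PROOF. We use standard properties of $D$ (Dupuis and Ellis, 1997, Lemma 1.4.3). It is jointly convex and lower semicontinuous. In its first argument it has compact level sets and is strictly convex where finite. It also satisfies the Donsker–Varadhan formula

$$D(\mu\|\nu)=\sup_w\Big\{\int\log w\,d\mu+1-\int w\,d\nu\Big\},\tag{3.3}$$

where $w$ ranges over continuous functions bounded away from $0$ and $\infty$. One may restrict to $\int w\,d\nu=1$.

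The map $G\mapsto h_G$ is affine, continuous and one-to-one, and tightness of the $h_G$ implies tightness of the $G$. Also $I(g)<\infty$ for regular $h$, and such $h$ are constructed below. Hence $G_*$ exists and is unique. Put

$$B_n=(2\lambda^2\|f\|_{1/3}/n^2)^n.$$

We bound $P_n/B_n$ first from below and then from above.

*The lower bound.* The perturbations allowed by (2.5) form a polytope, whose volume we estimate first.

LEMMA 3.2. *Let $\mathcal P_m$ be the set of $\eta\in\mathbb R^m$, extended by zero, such that $z_i=\eta_{i+1}-\eta_i-\eta_{i-1}+\eta_{i-2}\ge-1$ for all $i$. Then $\mathcal P_m$ is bounded and has volume at least $c\,m^{-5/2}e^m$.*

PROOF. Only $z_0,\dots,z_{m+2}$ can be nonzero. Since $1-s-s^2+s^3=(1-s)^2(1+s)$, the map $\eta\mapsto z$ is a bijection onto the subspace where

$$\Sigma(z)=\Big(\sum z_i,\ \sum iz_i,\ \sum(-1)^iz_i\Big)$$

vanishes. The constraints $z_i\ge-1$ and $\sum z_i=0$ give boundedness. The map $\eta\mapsto(z_0,\dots,z_{m-1})$ has determinant one.

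Now let $1+z_0,\dots,1+z_{m+2}$ be independent standard exponential variables. Then $\Sigma(z)$ has mean zero and a log-concave density $p$. The joint density of the $z_i$ equals $e^{-m-3}$ on the part of its support where $\Sigma=0$. The Jacobian of $\Sigma$ in the last three variables has absolute value 4. Therefore $p(0)=e^{-m-3}\operatorname{vol}(\mathcal P_m)/4$.

A log-concave density on $\mathbb R^d$ is at least $e^{-d}$ times its supremum at its mean (Fradelizi, 1997). Chebyshev's inequality gives $\sup p\ge cm^{-5/2}$, and the result follows. ∎

Fix a regular $h$ and take the samples of Lemma 2.3, using part (c) under (B). Fix $m$ and small $\varepsilon,\theta>0$. Divide the indices between $\theta n$ and $(1-\theta)n$ into consecutive blocks of length $m+3$, and call the first $m$ indices of each complete block *active*. Consider all samples with $d_i=\bar d_i+\Delta_i$ such that:

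- on the active indices of each block, $\Delta_i=16\gamma(i/n)\bar v_i^{-3}\eta_i$, with $\eta\in(1-\varepsilon)\mathcal P_m$;
- on all other indices, $|\Delta_i|\le c_\varepsilon(\lambda/n)^3$;
- $|x_{\lfloor n/2\rfloor}-Q(1/2)|\le1/n$.

Lemma 2.2 applies, with error $O(\lambda/n)$. The active coordinates of different blocks affect disjoint sets of weights. They lower an affected $q_i$ by at most $(1-\varepsilon)\gamma(i/n)+o(1)$. The other coordinates change any $q_i$ by at most $Cc_\varepsilon+o(1)$, where $C$ depends only on $h$. So for a small $c_\varepsilon$ not depending on $m$ or $\theta$, all these samples are saturated when $n$ is large.

They also satisfy $\max|x_i-\bar x_i|=O(\lambda^2/n^2+1/n)$. By Lemma 2.3 and dominated convergence, $n^{-1}\sum\log f(x_i)\to\int h\log f$ uniformly over them.

Let $V_n$ be their volume in $\mathbb R^n$. We have $16\bar v_i^{-3}\sim2(\lambda/n)^3\phi(i/n)^{-3}$ on the active indices, and passing from $d_i$ to $x_{i+1}$ contributes a factor $1/\lambda$. Let $n\to\infty$, then $m\to\infty$ and $\theta\to0$, and finally $\varepsilon\to0$. By Lemma 3.2, the lower limit of $n^{-1}\log V_n-\log(2e\lambda^2/n^3)$ is at least $\int_0^1\log(\gamma/\phi^3)$. Multiplying by the density $n!\prod f(x_i)$ of the ordered sample, we obtain

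$$\liminf\frac1n\log\frac{P_n}{B_n}\ge\int h\log\frac{fg}{h^4}-\log\|f\|_{1/3}=-I(g).\tag{3.4}$$

It remains to approximate $I_*$ by such values $I(g)$. When $\lambda\to\infty$, restrict $f_*$ to a large compact subinterval of $\{f>0\}$, normalize it, and approximate it uniformly by regular densities.

When $\lambda$ is fixed, let $\chi$ be a smooth density of compact support. Then $h_0=K_{\lambda/2}*\chi$ is regular, and $g_0\ge3h_0/4\ge ce^{-\lambda|x|/2}$. By convexity, $G=(1-\varepsilon)G_*+\varepsilon g_0$ has $I(G)\le I_*+O(\varepsilon)$. With $\chi_j(x)=j\chi(jx)$, put

$$g_j=(1-\varepsilon)\,\chi_j*(G_*|_{[-j,j]})+\varepsilon g_0,\qquad h_j=K_\lambda*g_j.$$

Then $g_j$ converges almost everywhere to the density of the absolutely continuous part of $G$. Also $h_j\to h_G$ pointwise, and $h_j\le Ch_G$. Since $g_j\ge\varepsilon g_0$,

$$h_j\log\{h_j^4/(fg_j)\}\le C_\varepsilon h_G(1+|\log f|).$$

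The right side is integrable, because $D(h_G\|f_*)<\infty$ and $\int f^{1/6}<\infty$. By Fatou's lemma, the upper limit of the integrals of the left side is at most $I(G)-\log\|f\|_{1/3}$.

In each tail, $h_j-\varepsilon h_0$ is a multiple of $e^{-\lambda|x|}$. Cutting it off smoothly, far enough out, changes $h_j$ and $g_j$ by factors uniformly as close to one as we please. After normalization, by a constant tending to one, the result is regular. Hence

$$\liminf n^{-1}\log(P_n/B_n)\ge-I_*.\tag{3.5}$$

*The upper bound.* We first note that, uniformly over all samples,

$$\sum_{i<n}\log(1+d_i)\le o(1)\sum_i(1+|x_i|).\tag{3.6}$$

Indeed, let $y_i=\max(|x_i|,|x_{i+1}|)$. The terms with $y_i\le T$ add up to at most $2T\lambda$. For the others use

$$\log(1+d_i)\le\log(1+y_i^2)+d_i/(1+y_i^2).$$

The last terms add up to at most $\lambda\int(1+x^2)^{-1}dx$. Since $\lambda=o(n)$, and $\log(1+y^2)/y$ is small for $y>T$ when $T$ is large, (3.6) follows.

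Fix a Cauchy density $u_0$ with scale so large that $u_0''\le\lambda^2u_0$ for all large $n$. Then $u_0\in S_\lambda$. Put

$$s_i=\max\{1/2,\ 2\sqrt{t_{i-1}t_i}/(t_{i-1}+t_i)\}\le1.$$

The next lemma is the change of variables from observations to weights.

LEMMA 3.3. *Let $r(x,q)$ be positive, bounded and measurable, with $\int_0^\infty r(x,q)\,dq=1$ for each $x$. There are $\varepsilon_n\to0$ such that every Borel set $\mathcal A$ of saturated samples satisfies*

$$P(\mathcal A)\le\Big(\frac{2\lambda^2}{en^2}\Big)^n\sup_{\mathcal A}\prod_{i=1}^n\frac{f(x_i)\,s_i\,e^{\varepsilon_n(1+|x_i|)}}{\hat h(x_i)^3\,r(x_i,q_i)}.\tag{3.7}$$

PROOF. For $i\le n-2$, the weight $q_i$ depends only on $d_1,\dots,d_{i+1}$. It increases with $d_{i+1}$, at the rate

$$j_i=\frac{\partial q_i}{\partial d_{i+1}}=\frac{H_{i+1}^2(1-t_i^2)(1-t_{i+1}^2)}{4t_i}.$$

Fix $\varepsilon\in(0,1/2)$. Whatever the values of $x_1,d_1,\dots,d_i$, the function

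$$\kappa_i=(1-\varepsilon)\,r(x_i,q_i)\,j_i\,1\{q_i>0\}+\varepsilon(1+d_{i+1})^{-2}$$

has integral at most one in $d_{i+1}$. So $\Pi=u_0(x_1)(1+d_1)^{-2}\prod_{i\le n-2}\kappa_i$ has integral at most one in $(x_1,d_1,\dots,d_{n-1})$. Therefore

$$P(\mathcal A)\le n!\,\lambda^{1-n}\sup_{\mathcal A}\Pi^{-1}\prod f(x_i).\tag{3.8}$$

Call $i$ *good* if $i\le n-2$ and $d_i,d_{i+1}\le\varepsilon$, and *bad* otherwise. For good $i$, (2.3) gives

$$1/\kappa_i\le e^{C\varepsilon}\,4t_iH_i^{-2}/r(x_i,q_i).$$

If $a,\dots,b$ is a maximal run of good indices, then $d_{a-1}>\varepsilon\ge d_b$. Hence

$$\prod_{i=a}^b2t_i=\Big(\frac{t_b}{t_{a-1}}\Big)^{1/2}\prod_{i=a}^b2\sqrt{t_{i-1}t_i}\le\prod_{i=a}^b\frac{s_i}{H_i}.$$

For bad $i$ we have $H_i\le C_\varepsilon$. This is clear if $d_i>\varepsilon$, and otherwise it follows from (2.3) because $d_{i+1}>\varepsilon$. Thus $2s_iH_i^{-3}/r(x_i,q_i)\ge1/C_\varepsilon$ for bad $i$. For the bad $i\le n-2$ we use $1/\kappa_i\le(1+d_{i+1})^2/\varepsilon$. If there are $\nu$ bad indices, we conclude that

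$$\frac1\Pi\le\frac{e^{C\varepsilon n}C_\varepsilon^{\nu}}{u_0(x_1)}\prod_{i<n}(1+d_i)^2\prod_{i=1}^n\frac{2s_i}{H_i^3\,r(x_i,q_i)}.$$

Now $\nu\le2+C_\varepsilon\sum_{i<n}\log(1+d_i)$. By (3.6), the logarithm of everything before the last product is at most $C\varepsilon n+o(1)\sum(1+|x_i|)$. Insert this in (3.8), use $H_i=n\hat h(x_i)/\lambda$ and Stirling's formula, and let $\varepsilon\to0$ slowly. ∎

Take $r=e^{-q}$ in (3.7). We have $\sum q_i=n$, and $\prod\hat h(x_i)\ge\prod u_0(x_i)$ because $\hat h$ is the MLE. Since $f/u_0^3\le Ce^{-c|x|}$, the saturated samples with $\int|x|\,d\mu_n>T$ have probability at most $B_ne^{n(C-cT)}$. In view of (3.5), we may fix a large $T$ and discard them. The remaining $\mu_n$ lie in the weakly compact set $\mathcal K=\{\mu:\int|x|\,d\mu\le T\}$.

LEMMA 3.4. *Suppose that $\mu_n\in\mathcal K$ and $\mu_n\to\mu$ along a sequence of saturated samples of increasing size. Then $\hat G\to G$ for a distribution $G$ with $h_G=\mu$, and*

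$$\liminf\int\log(\hat h/f_*)\,d\mu_n\ge D(\mu\|f_*).\tag{3.9}$$

PROOF. By (3.6), only $o(n)$ spacings exceed any given length. The representation $\hat h=n^{-1}\sum\psi_i$ then shows that $\hat h\to\mu$ weakly. The characteristic function of $\hat G$ is that of $\hat h$ multiplied by $1+s^2/\lambda^2$, so Lévy's continuity theorem gives the first assertion.

For any $u\in S_\lambda$, the integral in (3.9) is at least $\int\log(u/f_*)\,d\mu_n$. If $\lambda$ is fixed, take $u=(1-\varepsilon)h_G+\varepsilon u_0$. Then $\log(u/f_*)$ is continuous and bounded below, so the lower limit is at least $D(\mu\|f_*)+\log(1-\varepsilon)$.

If $\lambda\to\infty$, let $w$ be as in (3.3), with $\int wf_*=1$. There is a density $u\ge(1-\varepsilon)wf_*$ that is the sum of a smooth nonnegative function of compact support and a positive multiple of $u_0$. It satisfies $u''\le Cu$, and so belongs to $S_\lambda$ for large $n$. The lower limit is thus at least $\int\log w\,d\mu+\log(1-\varepsilon)$, and (3.3) applies. ∎

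For $\mu\in\mathcal K$, let $\mathcal A_{n,\rho}$ be the set of saturated samples for which $\mu_n$ lies in $\mathcal K$ and within Prohorov distance $\rho$ of $\mu$. Put

$$\Lambda(\mu)=\lim_{\rho\to0}\limsup_{n\to\infty}\frac1n\log\frac{P(\mathcal A_{n,\rho})}{B_n}.$$

By Lemma 3.4, $\Lambda(\mu)=-\infty$ unless $\mu=h_G$ for some $G$. In that case use (3.7) with $r(x,q)=w(x)e^{-w(x)q}$, where $w$ is as in (3.3). Then

$$-\frac1n\sum\log r(x_i,q_i)=\int w\,d\hat G-\int\log w\,d\mu_n.$$

We also have $f=\|f\|_{1/3}f_*^3$. Applying Lemma 3.4 to samples that nearly attain the supremum in (3.7), we get

$$\Lambda(\mu)\le-3D(\mu\|f_*)+\int w\,dG-1-\int\log w\,d\mu.\tag{3.10}$$

By (3.3), the infimum of the right side over $w$ is $-I(G)$.

Covering $\mathcal K$ by finitely many balls gives $\limsup n^{-1}\log(P_n/B_n)\le-I_*$. With (3.5), this proves (3.2). The same argument, applied to the part of $\mathcal K$ outside an open neighborhood of $h_*$, gives a bound strictly below $-I_*$. Together with Lemma 3.4, this proves (i).

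*Spacings and weights.* Suppose that $|t_i/t_{i-1}-1|>\varepsilon$ for more than $\varepsilon n$ indices. Then $\sum\log s_i\le-c_\varepsilon n$. Retaining the factors $s_i$ in (3.7) lowers the bound (3.10) by $c_\varepsilon$ on this event, so its conditional probability tends to zero. By (3.6), all but $o(n)$ of the $d_i$ are below any given positive number, and $t_i\sim d_i/2$ for small $d_i$. This proves (ii).

For (iii), let $\omega(x,q)$ be continuous with $|\omega|\le1$. Put $w_*=h_*/g_*$, which is finite $h_*$-almost everywhere because $I_*<\infty$, and put

$$\omega_w(x)=\int_0^\infty\omega(x,q)\,w(x)e^{-w(x)q}\,dq.$$

It suffices to show that, for each $\omega$ and $\varepsilon>0$, the event

$$n^{-1}\sum\omega(x_i,q_i)>\int\omega_{w_*}h_*+\varepsilon$$

has conditional probability tending to zero. By (i) we need only consider $\mu_n$ near $h_*$.

Use (3.7) with $r=we^{-wq+\varepsilon\omega}/Z(x)$, where $Z$ is the normalizing factor. Hoeffding's lemma gives $\log Z\le\varepsilon\omega_w+\varepsilon^2/2$. On the event in question, the bound (3.10) at $\mu=h_*$ becomes

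$$-I_*+R(w)+\varepsilon\int(\omega_w-\omega_{w_*})h_*-\frac{\varepsilon^2}2,$$

where

$$R(w)=D(h_*\|G_*)+\int w\,dG_*-1-\int h_*\log w\ \ge\int h_*\Big(\frac w{w_*}-1-\log\frac w{w_*}\Big).$$

By (3.3) we may let $R(w)\to0$. Then $w/w_*\to1$ in $h_*$-measure, so $\int(\omega_w-\omega_{w_*})h_*\to0$. The bound therefore falls strictly below $-I_*$. This proves (iii) and the theorem. ∎

**4. The largest saturated subsample.** Theorem 3.1 concerns a rare event, but it has a consequence for ordinary samples. Let $L_n$ be the largest size of a subsample that is saturated, for the same $\lambda$, when regarded as a sample in its own right. Put

$$\ell_n=(n\lambda^2)^{1/3}\int f^{1/3}.$$

THEOREM 4.1. *Assume* (A) *or* (B), *with $\lambda/\log n\to\infty$ and $\lambda\le n^{1-\alpha}$ for some $\alpha>0$. Then for every $\varepsilon>0$,*

$$P\{2^{1/3}-\varepsilon\le L_n/\ell_n\le(2e)^{1/3}+\varepsilon\}\to1.$$

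REMARK 4.1. Under (B), a subsample that meets the separation condition of Walter and Blum has $O(\lambda)$ points. Their formula thus applies to subsamples larger by a factor of order $(n/\lambda)^{1/3}$. We do not show that $L_n/\ell_n$ converges. The pairing of a first moment bound with a greedy construction goes back to Hammersley (1972).

PROOF. For $\ell_n\le k\le n$, we have $\lambda/k\to0$ and $\lambda/\log k\to\infty$ uniformly. Since (3.2) holds along every admissible sequence, it holds uniformly for these sample sizes. The expected number of saturated subsamples of size $k$ is therefore at most

$$(en/k)^k\{(1+o(1))\,2\lambda^2\|f\|_{1/3}/k^2\}^k=\{(1+o(1))\,2e\,\ell_n^3/k^3\}^k.$$

Summing over $k>((2e)^{1/3}+\varepsilon)\ell_n$ gives the upper bound.

For the lower bound, let $k=\lfloor\kappa\ell_n\rfloor$ with $0<\kappa<2^{1/3}$. Choose $\varepsilon$ so small that

$$\frac{\kappa^3(1+\varepsilon)^3}{2(1-2\varepsilon)}<1-\varepsilon.\tag{4.1}$$

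Take a regular $h\le(1+\varepsilon)f_*$, and a reference sample $\bar x_1,\dots,\bar x_k$ from Lemma 2.3(c). Here $\bar v_i\le M$, where $M=Ck/\lambda$ has the order of $(n/\lambda)^{1/3}\ge n^{\alpha/3}$. The intervals $J_i$ of length $1/(\lambda M)$ centered at the $\bar x_i$ are disjoint.

With probability tending to one, the sample contains a Poisson process of intensity $(1-\varepsilon)nf$. After thinning, we obtain independent homogeneous Poisson processes on the $J_i$, with rates $n/\sigma_i$, where

$$1/\sigma_i=(1-2\varepsilon)f(Q(i/k)).$$

Extend them independently to the whole line. We shall see that only points of the $J_i$ are used.

We choose a point $\bar x_i+\zeta_i/n$ from the $i$th process, for $i=1,\dots,k$ in turn. Put $\zeta_i=0$ for $i\le0$, and

$$y_i=\zeta_i-2\zeta_{i-1}+2\zeta_{i-3}-\zeta_{i-4}.\tag{4.2}$$

Take the first point for which $y_i\ge c_i-\sigma_i$, where $c_i$ is a correction depending on the earlier choices. Then $y_i=c_i+\xi_i$, where $\xi_i=\sigma_i(E_i-1)$ and the $E_i$ are independent standard exponential variables.

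To define the corrections, divide the positive integers into blocks of length $m=\lceil\log^2n\rceil$. Let $W$ be the span of the sequences $1,i,i^2,(-1)^i$. On the first block put $c_i=0$. On each later block, let $(c_i)$ be the restriction of a member of $W$, chosen so that the sequence equal to $\xi$ on the preceding block and to $(c_i)$ on this block is orthogonal to $W$.

Count $i$ from the start of the block, and use the basis $1,i/m,(i/m)^2,(-1)^i$. Its Gram matrix over the block, divided by $m$, has a nonsingular limit. By Bernstein's inequality, the inner products of these sequences with $\xi$ over the preceding block are $O(\sqrt{m\log n})$, simultaneously for all blocks, with probability tending to one. Hence $\max|c_i|\to0$ and $\max|\xi_i|=O(\log n)$ on an event of probability tending to one.

The recursion (4.2) has characteristic polynomial $(1-s)^3(1+s)$. Its solution is $\zeta_i=\sum_{j\le i}\Gamma(i-j)y_j$ with a fixed $\Gamma\in W$. Each completed pair, consisting of a block of $\xi$ and its correction, contributes zero. At most $2m$ indices remain, so

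$$\max|\zeta_i|=O(m^3\log n)=O(\log^7n).$$

The $J_i$ have length of order $1/k$, and $k/n=O(n^{-2\alpha/3})$. So the chosen points lie in the $J_i$ and belong to the sample.

Now apply Lemma 2.2 with $\Delta_i=\lambda(\zeta_{i+1}-\zeta_i)/n$. The error is $O(M^{-1}\log^7n)=o(1)$. For the two indices at each end, $\bar v_i$ is bounded, so $q_i=\bar q_i+o(1)$. For the others,

$$q_i=\bar q_i+\frac{\lambda\bar v_i^3}{16n}\,y_{i+2}+o(1)\ \ge\ 1-\varepsilon-\frac{k^3\phi(i/k)^3\sigma_{i+2}}{2n\lambda^2}-o(1).$$

We have $\phi^3\le(1+\varepsilon)^3(f\circ Q)/\|f\|_{1/3}$ and $k^3\le\kappa^3n\lambda^2\|f\|_{1/3}$. The last fraction is therefore at most the left side of (4.1) plus $o(1)$. All the weights are positive, and so $L_n\ge k$. ∎
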